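# Minimax Information State Embedding for Policy Search under Imperfect Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much data is needed to learn an approximate information state for a partially observed Markov Decision Process (POMDP) with continuous observations. Bhatt, Mao, Koppel and Başar fit an Echo State Network to a conditional density estimate, and their guarantee inherits the error of that estimate. We show that the embedding can be learned polynomially faster than the predictive density. Our method, Paired Information State Embedding (PISE), tests whether histories with nearby embeddings respond differently to a common action. We (i) prove an oracle inequality in terms of the number of histories, the number of simulator calls and the approximation error, with no dependence on the action dimension in its exponents, and (ii) prove a lower bound for all adaptive learners. For predictive densities that are Hölder in $L_2$, the two bounds agree up to logarithms in every regime.**

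## I. Introduction

In a POMDP, an agent chooses an action $u_t$ on the basis of its history $h_t$, and then receives an outcome $y_{t+1}=(o_{t+1},r_t)$ consisting of an observation and a reward. It seeks a policy with large value
$$J(\pi)=\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t r_t\Big],\qquad \gamma\in[0,1).$$
Histories grow without bound, so policy search works with a summary of fixed dimension. A recursively updated summary that nearly determines the law of the next outcome is an *Approximate Information State* (AIS) [2].

Bhatt et al. [1] learn an AIS from $N$ histories with $L$ simulator calls each. Their Theorem 4 bounds its total variation error by
$$\sqrt{\mathtt R^*}+O\big(N^{-\rho_1/(\rho_1+a+d_u)}\big).\tag{1}$$
Here $\mathtt R^*$ is a minimum log-loss risk, $a$ and $d_u$ are the dimensions of the embedding and the action, and $\rho_1$ is a Hölder exponent. The remainder comes from the density estimator of [3]. Later rates for sufficient representations and predictive states also involve fitting a nonparametric predictor [4], [5]. An analysis through the error of such a predictor is limited by the minimax rate of conditional density estimation [6]. Other recent work tests or certifies a given representation [7], [8].

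Property testing suggests that this limit can be avoided. The fit of a model class can sometimes be assessed before any member can be learned [9]. Closest to our work, Beretta, Harms and Koch [10] use collisions to select the relevant variables of a noiseless Boolean junta from roughly the square root of the sample needed to learn it. For an AIS, each response is a continuous distribution seen only through simulator calls, it depends on an action, and every candidate may be misspecified.

**Main Contributions.** Let $n$ be the number of simulator calls, $d$ the outcome dimension, and $\rho_2$ the Hölder exponent in the outcome. Let $\eta$ be the approximation error, which plays the role of $\sqrt{\mathtt R^*}$.

1) Under $L_2$ regularity, PISE attains, up to logarithms, the error
$$\eta+\Big(\frac{\eta^2}{N}\Big)^{\frac{\rho_1}{2\rho_1+a}}+N^{-\min\{2\rho_1/a,\,1\}}+n^{-\frac{2}{4+a/\rho_1+d/\rho_2}}\tag{2}$$
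for every distribution of histories, with no smoothness in the action (Theorem 1).

2) No learner improves on any term of (2) by more than logarithmic factors, even if it chooses its calls adaptively (Theorem 2).

3) Under the weaker $L_1$ regularity used in [1], the terms in $N$ are unchanged and remain optimal. Given enough calls, the exponent in (1) improves to $\rho_1/a$ in general, and to $\min\{2\rho_1/a,1\}$ when $\eta=0$.

## II. Approximate Information States

Outcomes lie in $[0,1]^d$, and $\|\cdot\|$ is the maximum norm. Let $f_{h,u}$ be the density of the next outcome given history $h$ and action $u$.

The learner receives $N$ independent histories from an unknown distribution $\mu$. It may make $n$ simulator calls. Each call names one of these histories and an action, and returns a fresh draw from $f_{h,u}$. This is the generative model of [1], where $n=NL$. Draws are conditional on the history, which differs from resetting the hidden state [11].

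Fix an action distribution $\nu$ that the learner can sample, and let $(H,U)\sim\mu\otimes\nu$. The candidate embeddings are maps $\mathscr I_\delta$, $\delta\in\Delta$, from histories to $[0,1]^a$.

**Definition 1** (AIS Error)**.** Let $\bar f_\delta(\cdot|z,u)=\mathbb E[f_{H,u}\mid\mathscr I_\delta(H)=z]$. The error of $\delta$ is
$$\mathscr E(\delta)=\mathbb E\,d_{TV}\big(f_{H,U},\ \bar f_\delta(\cdot|\mathscr I_\delta(H),U)\big).$$

This is the quantity in [1, Theorem 4], averaged over the sampling distribution as in the proof given there.

### A. Echo State Networks

An Echo State Network (ESN) with parameters $\delta=(\beta,W^x,W^y)$ and activation $\phi$ starts from zero and evolves by
$$\mathscr I_t=(1-\beta)\mathscr I_{t-1}+\beta\,\phi\big(W^x\mathscr I_{t-1}+W^y(y_t,u_{t-1})\big).$$
We use a finite net $\Delta_0\subseteq\Delta$ such that every $\delta\in\Delta$ has some $\delta_0\in\Delta_0$ with
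$$\sup_h\|\mathscr I_\delta(h)-\mathscr I_{\delta_0}(h)\|\le N^{-1/\rho_1}.\tag{3}$$

For example, let $\phi$ be 1-Lipschitz with values in $[0,1]$, let $\beta\ge\beta_0>0$ and $\|W^x\|_{\infty\to\infty}\le\lambda_0<1$, and let $W^y$ and the actions be bounded. The update is then a contraction, so $\mathscr I_\delta(h)$ is Lipschitz in $\delta$ uniformly in $h$. With $P$ parameters this gives $\log|\Delta_0|=O(P\log N)$. Our upper bound uses only (3).

### B. Comparing Predictive Densities

Fix $s\in\{1,2\}$, $\rho_1,\rho_2\in(0,1]$ and $C_1,C_2\ge1$.

**Assumption 1.** If $s=2$, then $f_{h,u}\le B$. No bound is needed if $s=1$.

**Definition 2** (Approximation Error)**.** A conditional density $q(y|z,u)$ is *$s$-regular* if
$$\|q(\cdot|z,u)-q(\cdot|z',u)\|_s\le C_1\|z-z'\|^{\rho_1},\qquad |q(y|z,u)-q(y'|z,u)|\le C_2\|y-y'\|^{\rho_2}.$$
Set
$$\eta_s^2=\inf_{\delta\in\Delta,\ q\ s\text{-regular}}\mathbb E\,\|f_{H,U}-q(\cdot|\mathscr I_\delta(H),U)\|_s^2.$$

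The case $s=1$ corresponds to Assumptions 3 and 4 of [1], without their product form or smoothness in $u$. The true densities need not be regular.

Let $\mathtt R$ be the same infimum with the Kullback–Leibler divergence in place of the squared norm, that is, the minimum excess log-loss. Pinsker's inequality gives $\eta_1^2\le2\mathtt R$. Comparison with the Hellinger distance gives $\eta_2^2\le4\max\{B,1+C_2\}\mathtt R$.

Below, $C$ and $c$ are positive constants depending only on $a,d,\rho_1,\rho_2,C_1,C_2,B$. We write
$$\sigma=\frac a{\rho_1}\ge1,\qquad \kappa_s=2+\frac\sigma2+\frac d{s\rho_2}.$$

Let $\epsilon\le1/2$ be a power of two, and let $\mathcal T=\{\epsilon,2\epsilon,\dots,1/2\}$. Each scale $\tau\in\mathcal T$ has two partitions:

- The embedding space is divided into $K_\tau\le C\tau^{-\sigma}$ dyadic *cells*. Their side $\ell$ is the largest power of two with $C_1\ell^{\rho_1}\le\tau/8$.
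- The outcome space is divided into $M_\tau\le C\tau^{-d/\rho_2}$ equal cubic *bins*, whose side $\ell'$ satisfies $C_2(\ell')^{\rho_2}\le\tau/8$.

Let $\Pi_\tau$ average a function over each bin, and define the pseudometric
$$\mathsf d_{\tau,u}(h,h')=\|\Pi_\tau(f_{h,u}-f_{h',u})\|_s.$$

**Lemma 1.** *Put $\chi=\epsilon^{2+\sigma}$. There is a test that uses $L_\tau\le C\tau^{-2-d/(s\rho_2)}\log(1/\epsilon)$ draws from each of $f_{h,u}$ and $f_{h',u}$ and has the following property. It flags the pair with probability at least $1/2$ if $\mathsf d_{\tau,u}(h,h')>\tau$, and with probability at most $\chi$ if $\mathsf d_{\tau,u}(h,h')\le\tau/2$.*

### C. Pairing for Approximate Information States

Given a failure probability $\zeta\in(0,1)$, let $p$ be the least odd integer with $p\ge4\log(|\Delta_0|/\zeta)$. Put
$$K=\epsilon^{-\sigma},\quad S=\min\{\lfloor N/p\rfloor,\lceil K\rceil\},\quad G_\tau=\frac{\tau^2}{\epsilon^2},\quad\theta_\tau=\min\Big\{\frac{\sqrt K}S,\frac\epsilon\tau\Big\},\quad\omega_\tau=G_\tau\theta_\tau^2\le1.$$

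---

**Algorithm 1** Paired Information State Embedding (PISE)

**Input:** Budgets $N,n$, net $\Delta_0$, resolution $\epsilon$.

**For** each of $p$ independent batches **do:**

1. Take $S$ fresh histories.
2. For each $\tau\in\mathcal T$, run $G_\tau$ independent rounds. In a round, draw $u\sim\nu$ and select each history independently with probability $\theta_\tau$. Make $L_\tau$ calls at $(h,u)$ for each selected $h$, and test every pair of selected histories.
3. For each $\delta\in\Delta_0$ and $\tau$, sort all $S$ histories into cells by $\mathscr I_\delta$. Within each cell, in order of drawing, match the first with the second, the third with the fourth, and so on. Let $Z_\tau(\delta)$ count the matched pairs flagged in at least one round of scale $\tau$.
4. Record the score $\displaystyle\mathscr L(\delta)=\sum_{\tau\in\mathcal T}\frac{\tau^2Z_\tau(\delta)}{S\omega_\tau}$.

A batch that would exceed $n/p$ calls is abandoned, with all scores set to zero.

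**Output:** A parameter $\hat\delta\in\Delta_0$ with the smallest median score.

---

The matching includes histories that are never sent to the simulator. In a crowded cell, two selected histories are therefore rarely partners. This keeps a small amount of misspecification in crowded cells from dominating the score. By the birthday effect, about $\sqrt K$ selected histories per round suffice to expose a poor embedding.

## III. Policy Search using Approximate Information States

For an ESN class, the output can be used in the actor-critic scheme of [1]. We record the standard link between AIS error and value (cf. [2]).

Replacing $f_{h,u}$ by $\bar f_\delta(\cdot|\mathscr I_\delta(h),u)$ gives a Markov decision process on the reservoir state. Let $\bar J(\pi)$ be the value of $\pi$ in this process.

**Proposition 1.** *Suppose the normalized discounted occupancy measure of $(h_t,u_t)$ under $\pi$ is at most $\Gamma\,\mu\otimes\nu$. Then*
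$$|J(\pi)-\bar J(\pi)|\le\frac{\Gamma\,\mathscr E(\delta)}{(1-\gamma)^2}.$$

The rates below concern learning the embedding. Optimizing $\bar J$ afterwards has its own sample cost.

## IV. Convergence Analysis

**Theorem 1** (Upper Bound)**.** *Let $N,n\ge3$, $s\in\{1,2\}$, and suppose Assumption 1 holds. Put $N_1=N/p$, $n_1=n/(p\log n)$ and*
$$\epsilon_0=N_1^{-2/\sigma}+\frac{\log N}{N_1}+n_1^{-1/\kappa_s}.$$
*Run Algorithm 1 with $\epsilon$ the least power of two above $A_0\epsilon_0$, for a sufficiently large constant $A_0$. (If $\epsilon>1/2$, output any parameter.) With probability at least $1-\zeta$,*
$$\mathscr E(\hat\delta)\le C_0\,\eta_s+C\Big(\frac{\eta_s^2}{N_1}\Big)^{1/(2+\sigma)}+C\epsilon_0,\tag{4}$$
*where $C_0$ is an absolute constant. The same bound holds if $\mathscr I_{\hat\delta}$ is replaced by the index of its cell at scale $\epsilon$.*

The last assertion shows that the guarantee does not depend on storing the history in the fine digits of the reservoir state.

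The middle term of (4) is a geometric mean of $\eta_s$ and $N_1^{-\rho_1/a}$. For large $n$ and a fixed architecture as in Section II-A, the error is therefore
$$O(\sqrt{\mathtt R})+\tilde O(N^{-\rho_1/a})\quad\text{in general},\qquad \tilde O(N^{-\min\{2\rho_1/a,1\}})\quad\text{if }\eta_s=0.$$
Both exponents exceed the one in (1). The price is a constant factor on the approximation term, which we have not optimized.

**Theorem 2** (Lower Bound)**.** *Let $N,n\ge3$ and $\eta\in[0,1]$. There is a finite family $\Delta$ of contractive ReLU ESNs with $a$ neurons and $\log|\Delta|\le C\log^2n$ that has the following property. For every randomized adaptive learner with output in $\Delta$, there is a POMDP and a history distribution with $\frac12\le f_{H,U}\le\frac32$ and $\eta_1\le\eta_2\le\eta$ on which, with probability at least $1/4$,*
$$\mathscr E(\hat\delta)\ge c\Big[\eta+\Big(\frac{\eta^2}{N\log^2N}\Big)^{1/(2+\sigma)}+N^{-2/\sigma}+\frac1N+n^{-1/\kappa_2}\Big].\tag{5}$$

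Thus, for $s=2$, (2) is the minimax rate up to logarithms over ESN families of polylogarithmic entropy. Since Algorithm 1 chooses its calls without looking at their outcomes, adaptivity gains at most logarithmic factors. For $s=1$ the terms in $N$ match, but a gap between $\kappa_1$ and $\kappa_2$ remains in the term in $n$. The last term of (5) also shows that, for small $\rho_2$, no rate such as (1) can hold over our class unless $L$ grows with $N$.

**Remark.** *These rates cannot be obtained through the error of a density estimate. Even when a sufficient embedding is known and calls are unlimited, the minimax error for estimating $f$ is at least $cN^{-1/\sigma}$; see part (c) of the proof of Theorem 2. From $n$ independent samples with a single action, the minimax rate for conditional density estimation is $n^{-1/(2+\sigma+d/\rho_2)}$ [6]. Both $\kappa_1$ and $\kappa_2$ are smaller than $2+\sigma+d/\rho_2$.*

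## V. Conclusion

We determined, up to logarithms, the minimax error of information state embedding under $L_2$ regularity, jointly in the number of histories, the number of simulator calls and the approximation error. In the term for simulator calls, the embedding and outcome dimensions count half as much as in density estimation, and the action dimension does not count.

The results are statistical, since Algorithm 1 searches a net. Efficient optimization, dependent histories, and the sharp dependence on $n$ under $L_1$ regularity remain open.

---

SUPPLEMENTARY MATERIAL

## VI. Definitions

**Definition 3** (Disagreement)**.** Fix $\delta$ and $\tau$. Let $\mu_k$ be the probability that $\mathscr I_\delta(H)$ lies in cell $k$. Let $v_k(u)$ be the probability that two independent histories, each conditioned on that cell, have $\mathsf d_{\tau,u}>\tau$. Put
$$V_\tau(u)=\sum_k\mu_kv_k(u),\qquad V_\tau=\mathbb EV_\tau(U).$$

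**Definition 4** (Code Points)**.** For $m\ge2$, fix $m$ grid points in $[1/4,3/4]^a$ at mutual distance at least $m^{-1/a}/2$, and put $\tau_m=m^{-1/\sigma}/4$.

Any function from these points to $[-\tau_m,\tau_m]$ is $\rho_1$-Hölder with constant 1. By McShane extension and truncation, it extends to $[0,1]^a$ with the same constant and range.

## VII. Proofs of Main Results

*Lemma 1.* Write $M=M_\tau$, and let $\mathbf p,\mathbf p'$ be the two vectors of bin probabilities. Then $\mathsf d_{\tau,u}=M^{1-1/s}\|\mathbf p-\mathbf p'\|_s$.

For $s=1$, empirical frequencies from $L$ draws have expected $\ell_1$ error at most $\sqrt{M/L}$. Thresholding their distance at $3\tau/4$ succeeds with probability $2/3$ for some $L=O(M/\tau^2)$.

For $s=2$ we use the following result of [12]. If $\|\mathbf p\|_2^2,\|\mathbf p'\|_2^2\le b$, then $O(\sqrt b/x^2)$ draws distinguish $\|\mathbf p-\mathbf p'\|_2\le x$ from $\|\mathbf p-\mathbf p'\|_2\ge2x$ with probability $2/3$. Taking $b=B/M$ and $x=\tau/(2\sqrt M)$ gives $O(\sqrt{BM}/\tau^2)$ draws.

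In both cases, take a majority over $O(\log(1/\chi))$ repetitions. □

*Theorem 1.* The allocation of rounds across scales follows Levin's work investment idea (see [13]). We first prove a birthday bound, in the spirit of [10].

**Lemma 2.** *Place $S$ independent points in cells with probabilities $\mu_k$, and match them within cells as in Algorithm 1. Suppose that, given the cell memberships, matched pairs are marked independently, with probability at least $w_k\in[0,1]$ in cell $k$. If $Z$ is the number of marks and $\lambda_k=S\mu_k/2$, then*
$$\mathbb Ee^{-Z}\le2\exp\Big(-\frac16\sum_k\frac{w_k\lambda_k^2}{1+\lambda_k}\Big).$$

*Lemma 2.* Given the cell counts $n_k$, the expectation is at most $\prod_k(1-w_k/2)^{\lfloor n_k/2\rfloor}$. This product does not increase when points are added, and a Poisson$(S/2)$ variable is at most $S$ with probability at least $1/2$. At the cost of a factor 2, we may therefore take the $n_k$ to be independent Poisson$(\lambda_k)$ variables.

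For $X\sim\text{Poisson}(\lambda)$ and $x=\sqrt{1-w/2}$,
$$\mathbb Ex^{2\lfloor X/2\rfloor}=e^{-(1-x)\lambda}\Big[1+\frac{1-x}{2x}(1-e^{-2x\lambda})\Big]\le\exp\Big(-\frac{x(1-x)\lambda^2}{1+x\lambda}\Big).$$
The inequality uses $1+t\le e^t$ and $t-1+e^{-t}\ge t^2/(2+t)$ for $t\ge0$. Finally, $x\le1$ and $x(1-x)=\frac{xw}{2(1+x)}\ge w/6$. □

We may assume $\epsilon\le1/2$, since otherwise (4) is trivial. The choice of $\epsilon$ gives
$$N_1\ge\epsilon^{-\sigma/2},\qquad N_1\ge\epsilon^{-1}\log(1/\epsilon),\qquad\epsilon\ge16C_1/N,\qquad\epsilon\ge1/n.\tag{6}$$
Put $\bar\eta^2=\eta_s^2+\chi$. Choose $\delta^*$ and an $s$-regular $q$ such that
$$e(h,u)=\|f_{h,u}-q(\cdot|\mathscr I_{\delta^*}(h),u)\|_s\quad\text{satisfies}\quad\mathbb Ee(H,U)^2\le\bar\eta^2.$$
Let $\delta_0$ approximate $\delta^*$ as in (3). Steps 1–4 concern one batch, run to completion.

**Step 1: Number of calls.** The expected number of calls is
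$$\sum_\tau G_\tau\theta_\tau SL_\tau\le C\sqrt K\epsilon^{-2}\log(1/\epsilon)\sum_\tau\tau^{-d/(s\rho_2)}\le C\epsilon^{-\kappa_s}\log n.$$
For large $A_0$ this is at most $n/(50p)$. A batch is thus abandoned with probability at most $0.02$.

**Step 2: The score of $\delta_0$.** Suppose $h,h'$ share a cell under $\delta_0$ at scale $\tau$. By (3) and (6), their densities under $(\delta^*,q)$ are within $\tau/8+2C_1/N\le\tau/4$ in $L_s$. Since $\Pi_\tau$ is a contraction,
$$\mathsf d_{\tau,u}(h,h')\le\tau/4+e(h,u)+e(h',u).$$
A tested pair is therefore flagged with probability at most $\chi$, unless one of its members has $e>\tau/8$. Matched pairs are disjoint, and each is tested with probability $\theta_\tau^2$ in each round. Hence
$$\mathbb EZ_\tau(\delta_0)\le S\omega_\tau\big(\mathbb P(e(H,U)>\tau/8)+\chi\big).$$
As $\sum_{\tau<8e}\tau^2\le86e^2$, we obtain
$$\mathbb E\mathscr L(\delta_0)\le87\bar\eta^2.\tag{7}$$

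**Step 3: Disagreement bounds the error.** Fix $\delta\in\Delta_0$. Let $H,H'$ have law $\mu$, be conditionally independent and identically distributed given their common embedding, and be independent of $U$. For the last assertion of the theorem, condition on the cell at scale $\epsilon$ instead. In either case $H$ and $H'$ share a cell at every scale, and convexity gives
$$\mathscr E(\delta)\le\tfrac12\mathbb E\|f_{H,U}-f_{H',U}\|_1.$$

Draw $H''$ afresh from $\mu$ conditioned on their cell at scale $\tau$. Each of the pairs $(H,H'')$ and $(H',H'')$ has $\mathsf d_{\tau,U}>\tau$ with probability $V_\tau$. By the triangle inequality,
$$\mathbb P(\mathsf d_{\tau,U}(H,H')>2\tau)\le2V_\tau.$$

Regularity of $q$ gives $\|f_{h,u}-\Pi_\tau f_{h,u}\|_1\le2e(h,u)+\tau/8$. The variable
$$T=\big(\|f_{H,U}-f_{H',U}\|_1-2e(H,U)-2e(H',U)\big)_+\in[0,2]$$
is thus at most $\mathsf d_{\tau,U}(H,H')+\tau/4$. It follows that $\mathbb P(T>3\tau)\le2V_\tau$. Integrating over the intervals $(3\tau,6\tau]$ gives, for every $t\ge\epsilon$,
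$$\mathscr E(\delta)\le2\bar\eta+3t+3\sum_{\tau\ge t}\tau V_\tau.\tag{8}$$

**Step 4: The score bounds disagreement.** Let $\bar v_k$ and $\bar V_\tau$ be the averages of $v_k(u)$ and $V_\tau(u)$ over the $G_\tau$ sampled actions. Put $X_\tau=(V_\tau/2-\bar V_\tau)_+$. If $V_\tau>0$, then $X_\tau\le(V_\tau-\bar V_\tau)^2/(2V_\tau)$, and otherwise $X_\tau=0$. Since $\operatorname{Var}\bar V_\tau\le V_\tau/G_\tau$, we have $\mathbb EX_\tau\le1/(2G_\tau)$.

Now condition on the actions. A pair whose distance exceeds $\tau$ in $j$ rounds is flagged with probability at least
$$1-(1-\theta_\tau^2/2)^j\ge j\theta_\tau^2/4,$$
because $j\theta_\tau^2\le1$. Given the cell memberships, the histories are independent draws from their cells, and disjoint pairs use independent selections and calls. So Lemma 2 applies with $w_k=\omega_\tau\bar v_k/4$.

Put $\Lambda=\sum_k\bar v_k\lambda_k=S\bar V_\tau/2$. By Cauchy–Schwarz and $\sum_k\bar v_k\le K_\tau$,
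$$\sum_k\frac{\bar v_k\lambda_k^2}{1+\lambda_k}\ge\frac{\Lambda^2}{K_\tau+\Lambda}.$$
Lemma 2 and the inequality $x_+\le e^x$ show that
$$Y_\tau=\Big(\frac{\omega_\tau\Lambda^2}{24(K_\tau+\Lambda)}-Z_\tau\Big)_+\quad\text{satisfies}\quad\mathbb EY_\tau\le2.$$
With $A_\tau=24(Z_\tau+Y_\tau)/\omega_\tau$ we have $\Lambda^2\le A_\tau(K_\tau+\Lambda)$, so $\Lambda\le A_\tau+\sqrt{A_\tau K_\tau}$. Hence
$$V_\tau\le2X_\tau+\frac4S\big(A_\tau+\sqrt{A_\tau K_\tau}\big).$$

Use $Z_\tau/\omega_\tau\le S\mathscr L(\delta)/\tau^2$ and sum the geometric series. This gives
$$\sum_{\tau\ge t}\tau V_\tau\le\frac{192\,\mathscr L(\delta)}t+C\sqrt{\frac{\mathscr L(\delta)\,t^{-\sigma}}S}+W(\delta),\tag{9}$$
where
$$W(\delta)=\sum_{\tau\in\mathcal T}\tau\Big(2X_\tau+\frac{96Y_\tau}{S\omega_\tau}+\frac{20}S\sqrt{\frac{Y_\tau K_\tau}{\omega_\tau}}\Big).$$

Since $1/\omega_\tau\le1+\epsilon^2S^2/(\tau^2K)$,
$$\mathbb EW(\delta)\le C\Big(\epsilon+\frac1S+\frac{\epsilon S}K+\frac1S\sum_\tau\tau^{1-\sigma/2}+\epsilon\sum_\tau\sqrt{K_\tau/K}\Big).$$
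Here $S\le2K$ and $\sum_\tau\sqrt{K_\tau/K}\le C$. The quantity $1+\sum_\tau\tau^{1-\sigma/2}$ is at most $C(\epsilon^{1-\sigma/2}+\log(1/\epsilon))$, which is at most $C\epsilon N_1$ by (6). Because $\sigma\ge1$, it is also at most $C\epsilon^{1-\sigma}=C\epsilon K$. It is therefore at most $C\epsilon S$, and $\mathbb EW(\delta)\le C\epsilon$.

**Step 5: Medians.** Call a batch *good for $\delta$* if it is not abandoned, $W(\delta)\le25\,\mathbb EW(\delta)$, and $\mathscr L(\delta_0)\le2200\bar\eta^2$. By Step 1, (7) and Markov's inequality, this has probability at least $0.9$. By Hoeffding's inequality, with probability at least $1-|\Delta_0|e^{-0.32p}\ge1-\zeta$, every $\delta\in\Delta_0$ has a majority of good batches.

On this event, the median score of $\delta_0$ is at most $2200\bar\eta^2$, and hence so is that of $\hat\delta$. Some batch is then good for $\hat\delta$ and has $\mathscr L(\hat\delta)\le2200\bar\eta^2$. Apply (8) and (9) to this batch with
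$$t=\max\{\epsilon,\ \bar\eta,\ (\bar\eta^2/S)^{1/(2+\sigma)}\}.$$
Using $\bar\eta\le\eta_s+\epsilon$ and $(\chi/S)^{1/(2+\sigma)}\le\epsilon$, we get
$$\mathscr E(\hat\delta)\le C_0'\eta_s+C(\eta_s^2/S)^{1/(2+\sigma)}+C\epsilon$$
with $C_0'$ absolute. If $S=\lfloor N_1\rfloor$, this is (4). Otherwise $S\ge\epsilon^{-\sigma}$, and Young's inequality bounds the middle term by $\eta_s+C\epsilon$. □

*Theorem 2.* We first show that ESNs can realize any finite selection problem.

**Lemma 3.** *Let $F_1,\dots,F_J$ map a finite set $\mathcal X$ into $[1/4,3/4]^a$. There are contractive ReLU ESNs $\delta_1,\dots,\delta_J$ with $a$ neurons, and distinct histories $h_x$ of equal length, such that $\mathscr I_{\delta_j}(h_x)=F_j(x)$ for all $j$ and $x$.*

*Lemma 3.* Append an injective map to the list, so that the histories will be distinct, and discard its network at the end. Number the neurons of all the networks $i=1,2,\dots$.

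Put $T_0=0$ and $T_i=100^i$, and define $r_i\in(0,1)$ by $r_i^{T_i}=1/20$. Neuron $i$ follows $z_t=r_iz_{t-1}+(1-r_i)o_t$, where $o_t\in[0,1]$ is the first observation coordinate. This is a ReLU update with $\beta=1$ and diagonal $W^x$.

Let the input equal $v_l$ at lags in $[T_{l-1},T_l)$. The vector of final states is $\mathbf Av$, where $\mathbf A_{il}=r_i^{T_{l-1}}-r_i^{T_l}$. This matrix is nonnegative, has row sums at most 1, and has diagonal entries at least $20^{-1/100}-1/20>0.9$. Thus $\|I-\mathbf A\|_{\infty\to\infty}\le1/5$. For any target $z$ with entries in $[1/4,3/4]$, the vector $v=\mathbf A^{-1}z$ satisfies $\|v-z\|\le1/4$, so it is a valid input. □

Now take any distribution on $\mathcal X$ and any densities $f_x$. Consider the POMDP that draws a hidden $x$, emits $h_x$, and then emits an outcome from $f_x$ regardless of the action. Let $\mu$ be the law of $h_x$. By Lemma 3, it suffices to describe finite problems, one for each term of (5), and to use the one with the largest term.

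In (a)–(d), each $x$ has a label $\lambda(x)\in\{\pm1\}$, and
$$f_x(y)=1+\tau\lambda(x)(y_1-1/2).$$
We reveal the labels of the sampled histories, which makes calls useless. Direct integration gives
$$\mathscr E(\delta)=\frac\tau8\,\mathbb E\big|\lambda-\mathbb E[\lambda\mid\mathscr I_\delta]\big|.$$
If the embeddings take values among $m$ code points and $\tau=\tau_m$, then every $\bar f_\delta$ extends to a 2-regular density by Definition 4.

**(a) The term $\eta$.** Take a single constant embedding, two equally likely opposite labels, and $\tau=\eta$. The uniform density shows that $\eta_2\le\eta$, while $\mathscr E=\eta/8$.

**(b) The term $1/N$.** Take $x_0$ with label $+1$, and $x_1,x_2$ with label $-1$. Embedding $j\in\{1,2\}$ merges $x_j$ with $x_0$ and separates the remaining point. Let $\tau=\tau_2$.

In environment $j$, the point $x_{3-j}$ has mass $1/(10N)$ and $x_0$ has the rest. Embedding $j$ is then exact, and the other has error at least $c/N$. With probability at least $0.9$ the learner sees only $x_0$. It therefore errs with probability at least $0.45$ in one of the two environments.

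**(c) The term $N^{-2/\sigma}$.** Let $K=5N^2$ and $\tau=\tau_{2K}$. Let $x=(k_1,\xi_1,k_2,\xi_2)$ be uniform on $([K]\times\{\pm1\})^2$, and let embedding $j$ encode $(k_j,\xi_j)$.

In environment $j$, set $\lambda(x)=\xi_j\varsigma_{k_j}$, where the $\varsigma_k$ are independent fair signs. For every choice of signs, embedding $j$ is exact and the other has error $\tau/8$.

The sampled values of $k_j$ are distinct with probability at least $0.9$, and in that case the labels are independent fair signs. The data laws in both environments are thus within $0.1$ of a common law. For some $j$ and $\varsigma$, the learner errs with probability at least $0.4$.

If instead $K=2N$ and $j$ is known, at least half of the signs are unseen. Every estimate of $f$ then has Bayes error at least $\tau/16$, as claimed in the Remark.

**(d) The mixed term.** We use Poisson moment matching, as in [14], [15]. Put
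$$t=\big(\eta^2/(N\log^2N)\big)^{1/(2+\sigma)}.$$
We may assume $t\ge\max\{\eta,N^{-2/\sigma}\}$, since otherwise another term is larger. For a large constant $A$, set
$$K=\lceil At^{-\sigma}\rceil,\quad\tau=\tau_{4K},\quad\theta=\frac{400N}K,\quad R=\lceil\log_2(200K)\rceil,\quad\alpha=6R^2\theta.$$
Then $ct\le\tau\le t$. Also $K\le2AN^2$, so $R\le C\log A\log N$. For $A$ large enough,
$$\alpha\le C\,\frac{\log^2A}A\cdot\frac{\eta^2}{t^2}\le\frac{\eta^2}{200t^2}\le1.\tag{10}$$

*A signed measure.* Let $P$ be a polynomial of degree at most $R$ with $P(0)=0$. Markov's polynomial inequality gives $|P|\le2R^2\theta\max_{[0,1]}|P|$ on $[0,\theta]$. As $2R^2\theta<1$, this maximum is attained in $[\theta,1]$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\varpi_0$ on $[\theta,1]$, of norm at most $2R^2\theta$, with $\int P\,d\varpi_0=P(\theta)$ for all such $P$. Put $d\varpi=(\theta/z)e^{z-\theta}d\varpi_0$. Then
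$$\|\varpi\|\le\alpha,\qquad\int z\,d|\varpi|\le\alpha\theta,\qquad\int z^je^{-z}d\varpi=\theta^je^{-\theta}\quad(2\le j\le R).\tag{11}$$

*The environments.* Let $\mathcal X=\{1,2\}\times[K]\times\{\pm1\}$, where the last coordinate is the label. Call $(i,k)$ a site of population $i$. Embedding $j$ forgets the label within population $j$ and keeps all other information.

Independently for each site, draw an intensity $z$ as follows. With probability $1/2$ the site is *light*, and $z=\theta$. According to the subprobability measures $\varpi_+/2$ and $\varpi_-/2$, it is *heavy*. With the remaining probability, $z=0$.

A *pure* site puts its intensity on one label, chosen by a fair coin. A *mixed* site splits it equally between the labels. In environment $j$, the light and $\varpi_-$ sites of population $j$ are pure, and its $\varpi_+$ sites are mixed. In the other population, pure and mixed are exchanged. Normalizing the intensities defines $\mu$.

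By Hoeffding's and Markov's inequalities, the following event has probability at least $0.98$: each population has at least $K/4$ light sites, and the heavy sites have total intensity at most $100K\alpha\theta$. On this event the total intensity lies in $[K\theta/2,102K\theta]$, and:

- The mixed sites of population $j$ have mass at most $200\alpha$. Hence $\eta_2^2\le200\alpha\tau^2\le\eta^2$ by (10).
- The mixed sites of the other population have mass at least $1/408$. Hence embedding $3-j$ has error at least $ct$.

*Indistinguishability.* Observe a Poisson sample with the unnormalized intensities. At a site with zero or one sampled point, pure and mixed sites give the same law of labels. For counts from 2 to $R$, the difference between the two environments vanishes by (11). A larger count has probability at most $1/(R+1)!\le2^{-R}$. The two data laws are therefore within $2K2^{-R}\le0.01$, and every test errs with average probability at least $0.49$.

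On the event above, the total intensity is at least $200N$. By Chebyshev's inequality, the sample then has at least $N$ points with probability at least $0.99$. Its first $N$ points, in random order, are independent draws from $\mu$. Running the learner on them defines a test. So on some admissible instance the learner errs with probability at least $0.49-0.02-0.01$.

**(e) The term $n^{-1/\kappa_2}$.** We combine random sign perturbations [16] with hashing. Let $K=2^l$, and put
$$\tau=\tau_{2K},\qquad k=\lfloor(2\pi d\tau)^{-1/\rho_2}\rfloor,\qquad M=k^d.$$
Choose the least $l$ with $\sqrt{KM}/\tau^2\ge30n$. Then $\tau\ge cn^{-1/\kappa_2}$ and $l\le C\log n$.

Divide $[0,1]^d$ into $M$ equal cubes. Let $\psi_b(y)=\prod_i\sin(2\pi ky_i)$ on cube $b$, and zero elsewhere.

Let $x$ be uniform on $\mathbb F_2^{2l+4}$. A parameter is a pair $\delta=(A,w)$, where $A$ is an $l\times(2l+4)$ binary matrix and $w$ is a binary vector. Thus $\log|\Delta|\le C\log^2n$. The embedding encodes $(Ax,\xi(x))$, where $\xi(x)=(-1)^{w\cdot x}$.

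Draw $\delta$ uniformly, draw independent fair signs $\varsigma_{z,b}$, and set
$$f_x=1+\tau\,\xi(x)\sum_b\varsigma_{Ax,b}\,\psi_b.$$
This density is $\rho_2$-Hölder in $y$ with constant at most $2\pi d\tau k^{\rho_2}\le1$. Extending each coefficient as in Definition 4 shows that $\eta_2=0$.

We let the learner query any history. Let $P_\delta$ be the law of its transcript, including its internal randomness, averaged over the signs. Let $Q$ be the corresponding law when every $x$ has its own independent fair signs. Under $Q$, the transcript is independent of $\delta$.

*One call.* At a given time, let $S_{x,b}$ be the sum of $\operatorname{artanh}(\tau\psi_b(y))$ over past outcomes $y$ at $x$. By Bayes' rule, the posterior mean of the sign multiplying $\psi_b$ in $f_x$ is $\tanh S_{x,b}$ under $Q$. Under $P_\delta$ it is $\tanh(S_{x,b}+D_{x,b})$, where
$$D_{x,b}=\sum_{x'\ne x}\mathbf 1\{Ax'=Ax\}\,\xi(x)\xi(x')S_{x',b}.$$
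Both predictive densities are at least $1/2$. Bounding KL by the chi-squared divergence, a call at $x$ contributes at most
$$\frac{2\tau^2}M\sum_b\min\{4,D_{x,b}^2\}\tag{12}$$
to the chain rule for $\mathrm{KL}(Q\|P_\delta)$.

Fix the transcript and average over $\delta$. Each collision $Ax'=Ax$ has probability $1/K$. Moreover, $w$ is independent of $A$, and $\mathbb E[\xi(x')\xi(x'')]=0$ for $x'\ne x''$. Use a union bound for the terms with $|S_{x',b}|>1$ and the second moment for the others:
$$\mathbb E_\delta\min\{4,D_{x,b}^2\}\le\frac4K\sum_{x'}\min\{1,S_{x',b}^2\}\le\frac7K\sum_{x'}\tanh^2S_{x',b}.\tag{13}$$

*All calls.* Under $Q$, each $\tanh S_{x,b}$ is a martingale starting at zero. A call changes at most one of them, by at most $\operatorname{artanh}\tau\le2\tau$. After $i$ calls, therefore,
$$\mathbb E_Q\sum_{x,b}\tanh^2S_{x,b}\le4\tau^2i.$$
Combining this with (12) and (13),
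$$\mathbb E_\delta\,\mathrm{KL}(Q\|P_\delta)\le\sum_{i<n}\frac{56\tau^4i}{KM}\le\frac{28}{900}.$$
By Pinsker's inequality, the two joint laws of $\delta$ and the transcript are within $1/8$ in total variation.

*The output.* Write $\hat\delta=(\hat A,\hat w)$. Under $Q$, the vector $w$ lies in the span of $\hat w$ and the rows of $A$ and $\hat A$ with probability at most $2^{2l+1}/2^{2l+4}=1/8$. Under the true law, it thus lies outside this span with probability at least $3/4$.

In that case there is a vector $v$ with $Av=\hat Av=0$, $\hat w\cdot v=0$ and $w\cdot v=1$. Translation by $v$ preserves $\mu$ and $\mathscr I_{\hat\delta}$, and it reverses the sign of $f_x-1$. So $\bar f_{\hat\delta}$ is uniform, and
$$\mathscr E(\hat\delta)=\frac\tau2\Big(\frac2\pi\Big)^d\ge cn^{-1/\kappa_2}.$$
By averaging, this happens with probability at least $3/4$ for some fixed $\delta$ and $\varsigma$. □

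*Proposition 1.* Run the two processes with the same policy, and couple their outcomes maximally for as long as their histories agree. The first disagreement occurs at step $t$ with probability at most
$$\mathbb E_\pi\,d_{TV}\big(f_{h_t,u_t},\bar f_\delta(\cdot|\mathscr I_\delta(h_t),u_t)\big).$$
It changes the return by at most $\gamma^t/(1-\gamma)$. Sum over $t$ and apply the occupancy bound. □
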